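\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title[DNNs overcome the CoD in the residual sense]{Deep neural networks overcome the curse of dimensionality in the uniform residual sense for degenerate semilinear parabolic PDEs with network-approximable Lipschitz coefficients}
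\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that softplus networks of size polynomial in the dimension $d$ and in $1/\epsilon$ satisfy semilinear Kolmogorov PDEs up to a residual $\epsilon$, uniformly on cubes. The drift, the diffusion coefficient, and the gradient-independent nonlinearity are assumed Lipschitz with dimension-independent constants, the terminal value is locally Lipschitz with polynomial bounds, and the data are assumed approximable by networks of polynomial size. No ellipticity is required, and the solution need not be differentiable. Polynomially many collocation points suffice for near-minimizers of the empirical residual, within a $C^2$-bounded class of networks, to approximate the solution in $L^{\mathfrak p}$. For degenerate quasilinear equations of forward-backward type, with polynomial Lipschitz bounds on coefficients and solution, we show that distribution-free $L^1$-approximability of the values already implies such residual bounds. The key step is that, for parabolically Lipschitz $\sigma$ and $u$ and a bounded source term, $\sigma^\top\nabla u$ exists everywhere before the terminal time and is locally $\frac12$-H\"older continuous. This exponent is optimal.
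\end{abstract}
\maketitle

\section{Introduction}
Nonlinear parabolic partial differential equations (PDEs) in many variables describe prices, hedging strategies, and value functions. Such equations are often degenerate, because there are fewer sources of noise than state variables, and their data often have kinks. Their solutions then exist only in a generalized sense. A method is said to overcome the \emph{curse of dimensionality} for such equations if its cost is bounded by a polynomial in the dimension $d$ and the reciprocal $1/\epsilon$ of the accuracy.

For deep neural networks (DNNs) most theorems of this kind concern the \emph{values} of the solution. Semilinear heat equations are treated in \cite{HJKN1} in $L^2$, in \cite{AJK} in $L^{\mathfrak p}$, and in \cite{AJKP} in space-time. Other architectures are studied in \cite{MS,LY}, and \cite{RLP} gives Monte Carlo methods for heat equations with gradient-dependent nonlinearities. Next, \cite{CHW} allows general Lipschitz drift and diffusion coefficients, building on the multilevel Picard (MLP) approximations of \cite{HJKN2}. Our starting point is the work of Neufeld and Nguyen \cite{NN}, who obtain $L^{\mathfrak p}$-estimates in this generality for ReLU, leaky ReLU, and softplus activation. They also point to the Bismut--Elworthy--Li formula, which needs nondegenerate noise, as the main difficulty in handling gradients.

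In practice the values of the solution are not available for training. The deep Galerkin method \cite{SS} and physics-informed networks \cite{RPK} insert a network with a smooth activation, such as softplus, into the PDE and minimize the \emph{residual}. The theorems above do not say that this loss can be made small. De Ryck and Mishra \cite{DM1} prove $L^2$-residual bounds for linear Kolmogorov equations with affine coefficients. In \cite{DM2} they pass from values to residuals, also for nonlinear equations, provided that the solution is sufficiently smooth and the given networks obey Sobolev bounds. Neither condition holds in the setting of \cite{CHW,NN}. The obstacle is real: some viscosity solutions cannot be approximated by \emph{any} smooth functions with uniformly small residual (Example~\ref{ex:eik}).

The analytic question behind this is whether mollification almost commutes with a degenerate operator. Convergence of the commutator in integral norms is classical, see, e.g., \cite{LL}. Smooth approximate solutions which satisfy one of the two inequalities are constructed in \cite{Kry} and \cite[Appendix~B]{GMT}. Mitake and Tran \cite{MT} prove a uniform bound of order $\sqrt r$ in the mollification radius $r$ when the diffusion matrix is a $C^2$ scalar multiple of the identity. The question turns out to be tied to the regularity of $Z=\sigma^\top\nabla u$. Continuity of $Z$ is known for smooth data \cite{PP} and under ellipticity \cite{MZ}; see \cite{Zha} for a degenerate case.

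The contributions of this paper are the following.
\begin{enumerate}[(A)]
\item If $\sigma$ and $u$ are parabolically Lipschitz and the source term is bounded, then $Z$ is locally $\frac12$-H\"older continuous, and the bound of order $\sqrt r$ holds for general diffusion matrices. The constants are polynomial in $d$ (Theorem~\ref{t:reg}).
\item For degenerate quasilinear equations of forward-backward type with polynomial Lipschitz bounds on coefficients and solution, distribution-free approximability of the values by DNNs implies uniform approximability of the values, of $Z$, and of the equation itself (Theorem~\ref{t:transfer}).
\item Under the assumptions of \cite{NN} this conclusion holds with no further hypothesis on the solution (Theorem~\ref{t:main}). Moreover, empirical residual minimization over a $C^2$-bounded class of DNNs has polynomial sample complexity (Theorem~\ref{t:erm}).
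\end{enumerate}
As in \cite{NN}, we count parameters and do not restrict their magnitude. We do not optimize the degrees of the polynomials, and we make no claim on the cost of finding a minimizer.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$-norm of a random variable. The operators $\nabla$ and $\Hess$ act on the space variable. The norm $\|v\|_{C^k(D)}$ is the largest supremum over $D$ of the modulus of a partial derivative of order at most $k$, in all variables. Let $x_+=\max\{x,0\}$, $\cl_B(x)=\max\{-B,\min\{x,B\}\}$, $Q_R=[-R,R]^d$, and $D_R=[0,T]\times Q_R$. The letter $\kappa$ denotes absolute constants, which may change from line to line.

For $z=(t,x)$ and $z'=(s,y)$ let $\varrho(z,z')=|t-s|^{1/2}+\|x-y\|$. A function is \emph{$B$-regular} if it is bounded by $B$ and $B$-Lipschitz with respect to $\varrho$. For functions without a time variable we use the Euclidean distance.

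Let $u$ and $A=\sigma\sigma^\top$ be locally Lipschitz with respect to $\varrho$, and let $F$ be measurable and locally bounded. We call $u$ a \emph{weak solution} of
\begin{equation}\label{lin}
\partial_tu+\tfrac12\tr(A\Hess u)+F=0
\end{equation}
if for all $\phi\in C_c^\infty((0,T)\times\R^d)$ we have
\begin{equation}\label{weak}
\int\Bigl(u\,\partial_t\phi+\tfrac12\sum_{i,j}\partial_ju\,\partial_i(A_{ij}\phi)-F\phi\Bigr)=0.
\end{equation}
Finally, fix a smooth probability density $\gamma$ with compact support in $(0,1)$. For $r>0$ and $t\in[0,T-r^2]$ the mollification of a function $u$ is
\begin{equation}\label{moll}
u_r(z)=\int u(z')k_r(z,z')\,dz',\qquad
k_r(z,z')=\frac1{r^{d+2}}\,\gamma\Bigl(\frac{s-t}{r^2}\Bigr)\prod_{i=1}^d\gamma\Bigl(\frac{y_i-x_i}{r}\Bigr).
\end{equation}

\subsection{The gradient along the diffusion is H\"older continuous}
\begin{theorem}\label{t:reg}
There is an absolute constant $\kappa$ with the following property. Let $d\in\N$, $T>0$, $B\ge1$, and $\sC=\kappa(dB)^\kappa$. Let $u\colon[0,T]\times\R^d\to\R$ and $\sigma\colon[0,T]\times\R^d\to\R^{d\times d}$ be $B$-regular, let $|F|\le B$, and assume that $u$ is a weak solution of \eqref{lin} with $A=\sigma\sigma^\top$. Then there is $Z\in C([0,T)\times\R^d,\R^d)$ with the following properties.
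\begin{enumerate}[(i)]
\item For all $z=(t,x)\in[0,T)\times\R^d$ and $w\in\R^d$ with $\|w\|^{4/3}\le\min\{1,T-t\}$ we have
\[
|u(t,x+\sigma(z)w)-u(z)-\langle Z(z),w\rangle|\le\sC\|w\|^{4/3}.
\]
In particular, $Z=\sigma^\top\nabla u$ wherever $u(t,\cdot)$ is differentiable.
\item For all $h\in(0,\min\{1,T\}]$ and $z,z'\in[0,T-h]\times\R^d$ we have
\[
\|Z(z)-Z(z')\|\le\sC\bigl(h^{1/2}+h^{-1/2}\varrho(z,z')\bigr).
\]
\item For all $r\in(0,\min\{1,T/2\}]$ we have on $[0,T-2r]\times\R^d$ that
\[
\bigl|\partial_tu_r+\tfrac12\tr(A\Hess u_r)+F_r\bigr|+\|\sigma^\top\nabla u_r-Z\|+r\|\sigma^\top\Hess u_r\|\le\sC\sqrt r.
\]
\end{enumerate}
\end{theorem}
The choice $h=\varrho(z,z')$ in (ii) shows that $Z$ is locally $\frac12$-H\"older continuous. This holds in \emph{all} directions, including those in which there is no noise and $\nabla u$ may jump. Item (i) expresses $Z$ through difference quotients of $u$ with a polynomial error. It needs neither an inverse of $\sigma$ nor derivatives of the coefficients.

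\subsection{Two examples}
\begin{example}[The exponent $\frac12$ is optimal]
On $\R^3$ let $\psi(x)=2-(1+\|x\|^2)^{-1/2}$. Then $\Delta\psi=3(1+\|x\|^2)^{-5/2}$, and $\phi=(\Delta\psi/\psi)^{1/2}$ is smooth, bounded, and Lipschitz. For $\lambda\in(0,1]$ and $(x,y)\in\R^3\times\R$ let
\[
\sigma=\operatorname{diag}\bigl(1,1,1,\lambda\phi(x/\lambda)\bigr),\qquad u=\lambda^2\psi(x/\lambda)\sin(y/\lambda^2).
\]
These time-independent functions are $B$-regular with $B$ independent of $\lambda$, and they satisfy \eqref{lin} with $F=0$. At $x=(\lambda,0,0)$ we have $Z_1=2^{-3/2}\lambda\sin(y/\lambda^2)$, which changes by $2^{-3/2}\lambda$ over the distance $\pi\lambda^2/2$. Hence no H\"older seminorm of $Z$ with exponent above $\frac12$ is bounded in terms of $d$, $B$, and $T-t$.
\end{example}

\begin{example}[Small residuals are not automatic]\label{ex:eik}
The function $u(t,x)=|x|+1-t$ is the viscosity solution of $\partial_tu+|\partial_xu|=0$ with $u(1,x)=|x|$. Let $\epsilon<\frac12$, and let $v\in C^1([0,1]\times[-1,1])$ satisfy $|v-u|\le\epsilon$ and $|\partial_tv+|\partial_xv||\le\epsilon$. The minimum $m(t)=\min_xv(t,x)$ is attained at an interior point, where $\partial_xv=0$. Thus the Lipschitz function $m$ satisfies $|m'|\le\epsilon$ almost everywhere. Since $m(0)-m(1)\ge1-2\epsilon$, we get $\epsilon\ge\frac13$.
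\end{example}

\subsection{A mathematical framework for DNNs}
\begin{setting}\label{s:dnn}
A DNN with activation $b\in C(\R,\R)$ and layer dimensions $k_0,\dots,k_{H+1}$, $H\in\N$, is a map $L_{H+1}\circ b\circ L_H\circ\dots\circ b\circ L_1$. Here $L_j\colon\R^{k_{j-1}}\to\R^{k_j}$ is affine and $b$ acts componentwise. Its number of parameters is $\sum_{j=1}^{H+1}k_j(k_{j-1}+1)$. Let $\mathbf N_b(P)$ be the set of all such maps with at most $P$ parameters; input and output dimensions will be clear from the context.

Let $a$ be the softplus function $x\mapsto\ln(1+e^x)$ or $\tanh$. Let $\mathfrak a$ be either $a$ or a function $x\mapsto\max\{x,\mathfrak sx\}$ with $\mathfrak s\in[0,\infty)\setminus\{1\}$.
\end{setting}
The networks in our hypotheses have activation $\mathfrak a$, and those in our conclusions have the smooth activation $a$. With $a$ equal to softplus, all three activations of \cite{NN} are allowed in the hypotheses.

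\subsection{From approximating the solution to approximating the equation}
\begin{theorem}\label{t:transfer}
Assume Setting~\ref{s:dnn}. Let $T>0$ and $c\ge1$. For every $d\in\N$ let $u^d\colon[0,T]\times\R^d\to\R$, $\sigma^d\colon\R^{d+1}\to\R^{d\times d}$, $\mu^d\colon\R^{2d+1}\to\R^d$, $f^d\colon\R^{2d+1}\to\R$, and write $\cZ^d[v]=\sigma^d(x,v)^\top\nabla v$ and
\begin{equation}\label{res}
\begin{split}
\cE^d[v]={}&\partial_tv+\tfrac12\tr\bigl(\sigma^d(x,v)\sigma^d(x,v)^\top\Hess v\bigr)\\
&+\bigl\langle\mu^d(x,v,\cZ^d[v]),\nabla v\bigr\rangle+f^d(x,v,\cZ^d[v]).
\end{split}
\end{equation}
Assume the following for all $d\in\N$ and $R\ge1$.
\begin{enumerate}[(a)]
\item The functions $\sigma^d,\mu^d,f^d$ are $c(dR)^c$-regular when all coordinates are restricted to $[-R,R]$, and $u^d$ is $c(dR)^c$-regular on $D_R$.
\item The function $u^d$ is a weak solution of $\cE^d[u^d]=0$.
\item For all $t\in[0,T]$, $\varepsilon\in(0,1)$, and all finitely supported probability measures $\nu$ on $Q_R$ there is $\phi\in\mathbf N_{\mathfrak a}(c(dR/\varepsilon)^c)$ with $\int|\phi-u^d(t,\cdot)|\,d\nu\le\varepsilon$.
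\end{enumerate}
Then we have the following.
\begin{enumerate}[(i)]
\item At every $(t,x)\in[0,T)\times\R^d$ the derivatives of $u^d(t,\cdot)$ along the columns of $\sigma^d(x,u^d(t,x))$ exist. They form a continuous vector field $Z^d$.
\item There is $\eta\in(0,\infty)$ such that for all $d\in\N$, $R\ge1$, $\epsilon\in(0,1)$ there is $v\in\mathbf N_a(\eta(dR/\epsilon)^\eta)$ with $\|v\|_{C^2(D_R)}\le\eta(dR/\epsilon)^\eta$,
\[
\sup_{D_R}\bigl(|\cE^d[v]|+|v-u^d|\bigr)\le\epsilon,
\]
and $\|\cZ^d[v]-Z^d\|\le\epsilon$ at all $(t,x)\in D_R$ with $t\le T-\epsilon$.
\end{enumerate}
\end{theorem}
Some comments are in order. The operator \eqref{res} is the one associated with coupled forward-backward stochastic differential equations. The matrix $\sigma^d$ may have any rank, and the rank may vary from point to point. Assumption (c) asks only for $L^1$-approximations at fixed times, with no information on their derivatives. For $\mathfrak a=a$ it is also necessary for (ii), up to the value of $c$. Example~\ref{ex:eik} shows that $\cZ^d[v]$ cannot be replaced by $\nabla v$ inside $f^d$.

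\subsection{DNNs overcome the curse of dimensionality in the residual sense}
\begin{setting}\label{s:pde}
Assume Setting~\ref{s:dnn}. Let $T>0$ and $c\ge1$. In dimension $d$ let $V(x)=d^c+\|x\|$. We call $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$, $g\colon\R^d\to\R$, $f\colon\R\to\R$ \emph{$c$-admissible} if $\mu,\sigma,f$ are $c$-Lipschitz and for all $x,y\in\R^d$
\begin{gather*}
|g(x)-g(y)|\le c(V(x)+V(y))^c\|x-y\|,\\
\max\{\|\mu(0)\|,\|\sigma(0)\|,|g(0)|,|f(0)|\}\le cd^c.
\end{gather*}
For all $d\in\N$ and $\varepsilon\in(0,1)$ let $(\mu^d,\sigma^d,g^d,f)$ and $(\mu^d_\varepsilon,\sigma^d_\varepsilon,g^d_\varepsilon,f)$ be $c$-admissible. Assume that $\mu^d_\varepsilon$, $g^d_\varepsilon$, and the columns of $\sigma^d_\varepsilon$ belong to $\mathbf N_{\mathfrak a}(cd^c\varepsilon^{-c})$ and that
\[
\max\{\|\mu^d_\varepsilon-\mu^d\|,\|\sigma^d_\varepsilon-\sigma^d\|,|g^d_\varepsilon-g^d|\}\le c\varepsilon V^c.
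\]
Write $\cZ^d[v]=(\sigma^d)^\top\nabla v$ and
\[
\cE^d[v]=\partial_tv+\tfrac12\tr\bigl(\sigma^d(\sigma^d)^\top\Hess v\bigr)+\langle\mu^d,\nabla v\rangle+f(v).
\]
Let $u^d$ be the unique continuous, at most polynomially growing viscosity solution of $\cE^d[u^d]=0$ with $u^d(T,\cdot)=g^d$ (see \cite[Theorem~1.1]{BHJ}).
\end{setting}
After enlarging $c$, these conditions follow from those of \cite[Theorem~1.4]{NN} and the Lipschitz continuity of $f$. The latter is stated in the abstract of \cite{NN} and used in the proof of that theorem.

\begin{theorem}\label{t:main}
Assume Setting~\ref{s:pde}. Then the derivatives of $u^d$ along the columns of $\sigma^d$ exist on $[0,T)\times\R^d$ and form a continuous vector field $Z^d$. Moreover, there is $\eta\in(0,\infty)$ such that for all $d\in\N$, $R\ge1$, $\epsilon\in(0,1)$ there is a DNN $v$ with activation $a$ for which the following holds.
\begin{enumerate}[(i)]
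\item The number of parameters of $v$ and $\|v\|_{C^2(D_R)}$ are at most $\eta(dR/\epsilon)^\eta$.
\item We have $|\cE^d[v]|+|v-u^d|\le\epsilon$ on $D_R$. In particular, $|v(T,\cdot)-g^d|\le\epsilon$ on $Q_R$.
\item We have $\|(\sigma^d)^\top\nabla v-Z^d\|\le\epsilon$ at all $(t,x)\in D_R$ with $t\le T-\epsilon$.
\end{enumerate}
\end{theorem}

The last main result concerns the loss which is minimized in computations. Let $Y$ be the time-continuous Euler--Maruyama approximation for $(\mu^d,\sigma^d)$ with step size $T/K$, where $Y_0$ is uniformly distributed on $[0,1]^d$ and independent of the Brownian motion. Let $\tau$ be uniformly distributed on $[0,T]$ and independent of $Y$. For smooth $v$ put
\[
\ell(v)=\one_{Q_R}(Y_\tau)\bigl|\cE^d[v](\tau,Y_\tau)\bigr|^{\mathfrak p}+\one_{Q_R}(Y_T)\bigl|v(T,Y_T)-g^d(Y_T)\bigr|^{\mathfrak p}.
\]
Let $\widehat L_N(v)$ be the average of $\ell(v)$ over $N$ independent copies of $(\tau,Y)$, and let
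\[
\cH=\{v\in\mathbf N_a(P)\colon\|v\|_{C^2(D_R)}\le P\}.
\]

\begin{theorem}\label{t:erm}
Assume Setting~\ref{s:pde} and let $\mathfrak p\in[2,\infty)$. Then there is $\eta\in(0,\infty)$ such that for all $d\in\N$ and $\epsilon,\delta\in(0,1)$ there are integers
\[
R,P,K\le\eta(d/\epsilon)^\eta\qquad\text{and}\qquad N\le\eta(d/\epsilon)^\eta\ln(2/\delta)
\]
with the following property. With probability at least $1-\delta$, every $v\in\cH$ with $\widehat L_N(v)\le\inf_{\cH}\widehat L_N+(\epsilon/\eta)^{\mathfrak p}$ satisfies
\[
\Bigl(\int_{[0,1]^d}|v(0,x)-u^d(0,x)|^{\mathfrak p}\,dx\Bigr)^{1/\mathfrak p}\le\epsilon.
\]
\end{theorem}
The loss $\widehat L_N$ involves only the data of the PDE. Thus the $L^{\mathfrak p}$-accuracy which \cite[Theorem~1.4]{NN} provides for \emph{some} network is attained by \emph{every} near-minimizer in $\cH$. The $C^2$-bound in $\cH$ rules out the overfitting of unregularized residual losses described in \cite{DBB}.

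\subsection{Sketch of the proofs}
Over a time $h$, freezing the diffusion coefficient changes the expectation of a Lipschitz function by $O(h)$. We apply this to the Gaussian quotient
\[
Z_h(t,x)=h^{-1/2}\,\E\bigl[u(t+h,x+\sqrt h\,\sigma(t,x)\xi)\,\xi\bigr],
\]
which is familiar from backward schemes \cite{BT}. Exchanging two consecutive Gaussian increments gives $Z_h-Z_{2h}=O(h^{1/2})$, while $Z_h$ has Lipschitz constant $O(h^{-1/2})$ in every direction. Balancing the two bounds gives the exponent $\frac12$. The comparison with a frozen equation on dyadic scales is in the spirit of \cite{Caf}. We then write the commutator so that its leading term sees only the oscillation of $\sigma^\top\nabla u$.

It remains to approximate the mollified solution in $C^2$. A minimax and sampling argument, as in boosting \cite{Fre}, gives small networks which compute its Taylor coefficients at all points of an exponentially large grid. We glue the Taylor polynomials using only $d+2$ shifted families of cubes, a covering which goes back to \cite{Kol}. The coefficient networks are evaluated at locally constant arguments, so their own derivatives never enter. For Theorem~\ref{t:main}, assumption (c) comes from the MLP estimate of \cite{HJKN2,NN}.

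Section~\ref{s2} proves Theorem~\ref{t:reg}. Section~\ref{s3} contains the DNN constructions. Section~\ref{s4} proves Theorems~\ref{t:transfer} and~\ref{t:main}, and Section~\ref{s5} proves Theorem~\ref{t:erm}.

\subsection{Future works}
For gradient-dependent equations satisfying (a) and (b), Theorem~\ref{t:transfer} reduces residual bounds to assumption (c). We verify (c) only in Setting~\ref{s:pde}. Bounds on the weights and an analysis of gradient-based training are also left open.

\section{Regularity and mollification}\label{s2}
Throughout this section the assumptions of Theorem~\ref{t:reg} are in force. The symbol $\sC$ denotes quantities of the form $\kappa(dB)^\kappa$, and $\xi,\xi'$ are independent standard normal vectors in $\R^d$. The product structure in \eqref{moll} shows that $\varrho(z,z')\le2dr$ on the support of $k_r(z,\cdot)$ and that
\begin{equation}\label{ker}
\int|\partial_t^j\partial_x^\alpha k_r(z,z')|\,dz'\le\kappa r^{-2j-|\alpha|}\qquad(j+|\alpha|\le3).
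\end{equation}

\subsection{A commutator estimate}
\begin{lemma}\label{l:comm}
Let $r\in(0,1]$, $z\in[0,T-r^2]\times\R^d$, $S=\sigma(z)$, $\zeta\in\R^d$, and $\omega\ge0$. Assume that $\|S^\top\nabla u-\zeta\|\le\omega$ almost everywhere on $\supp k_r(z,\cdot)$. Then, at the point $z$,
\[
\bigl|\partial_tu_r+\tfrac12\tr(A\Hess u_r)+F_r\bigr|+\|S^\top\nabla u_r-\zeta\|+r\|S^\top\Hess u_r\|\le\sC(\omega+r).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:comm}]
Let $\phi=k_r(z,\cdot)$. Since $\int\phi=1$ and $\int\nabla\phi=0$, we have
\begin{align*}
S^\top\nabla u_r(z)-\zeta&=\int(S^\top\nabla u-\zeta)\phi,\\
S^\top\Hess u_r(z)&=-\int(S^\top\nabla u-\zeta)(\nabla\phi)^\top.
\end{align*}
This and \eqref{ker} bound the second and the third term.

Let $E$ be the expression inside the modulus in the first term. Using $\phi$ in \eqref{weak} gives
\[
E=\frac12\sum_{i,j}\int\partial_ju\;\partial_i\bigl((A_{ij}-A_{ij}(z))\phi\bigr).
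\]
Put $\Theta=\sigma-S$, so that $A-A(z)=S\Theta^\top+\Theta S^\top+\Theta\Theta^\top$. For compactly supported Lipschitz functions $\psi$ of the space variable we have $\int\partial_ju\,\partial_i\psi=\int\partial_iu\,\partial_j\psi$. Hence $S\Theta^\top$ and its transpose contribute equally. Denoting the columns of $\Theta$ by $\Theta_k$ and using $\int\dv(\Theta_k\phi)=0$, we obtain
\[
E=\sum_k\int\bigl((S^\top\nabla u)_k-\zeta_k\bigr)\dv(\Theta_k\phi)+\frac12\sum_{i,j}\int\partial_ju\;\partial_i\bigl((\Theta\Theta^\top)_{ij}\phi\bigr).
\]
On $\supp\phi$ we have $\|\Theta\|\le2dBr$, $\|\partial_i\Theta\|\le B$, and $\|\nabla u\|\le B$. By \eqref{ker}, the first sum is at most $\sC\omega$ and the second at most $\sC r$ in modulus. This proves Lemma~\ref{l:comm}.
\end{proof}

\subsection{An approximate mean value property}
\begin{lemma}\label{l:mvp}
For all $z=(t,x)\in[0,T)\times\R^d$, $h\in(0,T-t]$, and $S\in\R^{d\times d}$ we have
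\[
\bigl|u(z)-\E[u(t+h,x+\sqrt h\,S\xi)]\bigr|\le\sC\bigl(h+\sqrt h\,\|S-\sigma(z)\|\bigr).
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:mvp}]
By continuity we may assume that $t+h<T$. Let $W$ be a Brownian motion and let $X_s=x+\int_t^s\sigma(s',X_{s'})\,dW_{s'}$. Lemma~\ref{l:comm} with $\zeta=0$ and $\omega=B^2$ shows that $|\partial_tu_r+\frac12\tr(A\Hess u_r)|\le\sC$, uniformly in $r\le1$. Applying It\^o's formula to $u_r$ and letting $r\to0$ gives
\[
|u(z)-\E[u(t+h,X_{t+h})]|\le\sC h.
\]
Next, $\E\|X_s-x\|^2\le B^2(s-t)$. It\^o's isometry therefore yields
\[
\E\|X_{t+h}-x-\sigma(z)(W_{t+h}-W_t)\|^2=\int_t^{t+h}\E\|\sigma(s,X_s)-\sigma(z)\|^2\,ds\le\sC h^2.
\]
These two bounds, the Lipschitz continuity of $u$, and $\E\|(S-\sigma(z))\xi\|\le\|S-\sigma(z)\|$ prove Lemma~\ref{l:mvp}.
\end{proof}

\subsection{H\"older continuity of the gradient along the diffusion}
\begin{proof}[Proof of Theorem~\ref{t:reg}]
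For $z=(t,x)$, $S=\sigma(z)$, and $0<h\le\min\{1,T-t\}$ let
\[
Z_h(z)=h^{-1/2}\,\E\bigl[u(t+h,x+\sqrt h\,S\xi)\,\xi\bigr].
\]
The regularity of $u$ and $\sigma$ implies, whenever both terms are defined, that
\begin{equation}\label{Zlip}
\|Z_h(z)-Z_h(z')\|\le\sC h^{-1/2}\varrho(z,z').
\end{equation}

Now let $2h\le\min\{1,T-t\}$. At the point $z'=(t+h,x+\sqrt h\,S\xi)$ we have $\|S-\sigma(z')\|\le B\sqrt h\,(1+B\|\xi\|)$. Lemma~\ref{l:mvp}, applied at $z'$, shows that
\[
\bigl|u(z')-\E\bigl[u(t+2h,x+\sqrt h\,S(\xi+\xi'))\,\big|\,\xi\bigr]\bigr|\le\sC h(1+\|\xi\|).
\]
Multiplying by $h^{-1/2}\xi$ and taking expectations gives
\[
\bigl\|Z_h(z)-h^{-1/2}\E\bigl[u(t+2h,x+\sqrt h\,S(\xi+\xi'))\,\xi\bigr]\bigr\|\le\sC\sqrt h.
\]
Since $(\xi,\xi')$ and $(\xi',\xi)$ have the same law, the last factor $\xi$ can be replaced by $(\xi+\xi')/2$. As $(\xi+\xi')/\sqrt2$ is standard normal, the subtracted term equals $Z_{2h}(z)$. Thus $\|Z_h(z)-Z_{2h}(z)\|\le\sC\sqrt h$. Consequently $Z=\lim_{n\to\infty}Z_{2^{-n}}$ exists locally uniformly on $[0,T)\times\R^d$, is continuous, and satisfies
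\begin{equation}\label{Zerr}
\|Z(z)-Z_h(z)\|\le\sC\sqrt h\qquad\text{for }h=2^{-n}\le\min\{1,T-t\}.
\end{equation}
Rounding $h$ down to a power of $2$, we obtain (ii) from \eqref{Zlip} and \eqref{Zerr}.

For (i) let $h$ be as in \eqref{Zerr} and let $\Phi(w)=\E[u(t+h,x+S(w+\sqrt h\,\xi))]$. Differentiating the Gaussian density gives
\[
\nabla\Phi(w)=h^{-1/2}\,\E\bigl[u(t+h,x+S(w+\sqrt h\,\xi))\,\xi\bigr].
\]
Hence $\nabla\Phi(0)=Z_h(z)$, and $\nabla\Phi$ is $\sC h^{-1/2}$-Lipschitz. Lemma~\ref{l:mvp}, applied at $(t,x+Sw)$, shows that $|u(t,x+Sw)-\Phi(w)|\le\sC(h+\sqrt h\,\|w\|)$. This, Taylor's formula, and \eqref{Zerr} imply that
\[
|u(t,x+Sw)-u(z)-\langle Z(z),w\rangle|\le\sC\bigl(h+h^{1/2}\|w\|+h^{-1/2}\|w\|^2\bigr).
\]
For $w\ne0$ choose $h=2^{-n}\in(\frac12\|w\|^{4/3},\|w\|^{4/3}]$. This proves (i).

For (iii) let $t\le T-2r$. The support of $k_r(z,\cdot)$ lies in $[0,T-r]\times\R^d$. By (i), Rademacher's theorem, and (ii) with $h=r$, almost every $z'$ in this support satisfies
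\[
\|S^\top\nabla u(z')-Z(z)\|\le\|Z(z')-Z(z)\|+B\|S-\sigma(z')\|\le\sC\sqrt r.
\]
Lemma~\ref{l:comm} with $\zeta=Z(z)$ gives (iii). This finishes the proof of Theorem~\ref{t:reg}.
\end{proof}

\section{DNNs}\label{s3}
The aim of this section is Lemma~\ref{l:glue}, which turns approximations on a grid into approximations in $C^2$. We assume Setting~\ref{s:dnn}.

\subsection{DNN representation of circuits}
Let $\cA$ be a set of functions $\R\to\R$. An \emph{$\cA$-circuit} with input $z\in\R^n$ and $S$ gates computes $y_k=b_k(L_k(z,y_1,\dots,y_{k-1}))$ for $k=1,\dots,S$, where $b_k\in\cA$ and $L_k$ is affine. Its output is an affine function of $(z,y_1,\dots,y_S)$. Numbers of gates add up under linear combinations and compositions. Let
\[
\cA_2=\{a,\ x\mapsto x^2,\ x\mapsto x_+^3\},\qquad\cA_0=\cA_2\cup\{x\mapsto x_+\}.
\]
A product costs two square gates, and $\cl_B$ costs two gates $x_+$. Since $\max\{x,\mathfrak sx\}=\mathfrak sx+((1-\mathfrak s)x)_+$, every element of $\mathbf N_{\mathfrak a}(P)$ is an $\cA_0$-circuit with at most $P$ gates. The next lemma uses well-known emulation devices, cf.\ \cite{Pin,ZLZ}.

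\begin{lemma}\label{l:circ}
Let $k\in\{0,2\}$. Every real-valued $\cA_k$-circuit with $n$ inputs and $S$ gates is a limit in $C^k_{\mathrm{loc}}(\R^n)$ of elements of $\mathbf N_a(\kappa(n+S)^3)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:circ}]
Composition is continuous in the metrizable topology of $C^k_{\mathrm{loc}}$. We may therefore replace gates by approximating circuits, and we may do so repeatedly. Since $a$ is smooth and $a'(1)a''(1)\ne0$, we have in $C^2_{\mathrm{loc}}$, as $\lambda\to0$,
\begin{equation}\label{emul}
\frac{a(1+\lambda x)-a(1)}{\lambda a'(1)}\to x,\qquad
\frac{a(1+\lambda x)+a(1-\lambda x)-2a(1)}{\lambda^2a''(1)}\to x^2.
\end{equation}
The function $s(x)=1/(1+e^{-x})$ equals $\frac12(1+\tanh(x/2))$. It is also the $C^2_{\mathrm{loc}}$-limit of the difference quotients of softplus.

The function $e(x)=x^3s(x)-x_+^3=-|x|^3s(-|x|)$ is $C^2$, and $e,e',e''$ are bounded. Hence $x^3s(\lambda x)=x_+^3+\lambda^{-3}e(\lambda x)\to x_+^3$ in $C^2_{\mathrm{loc}}$ as $\lambda\to\infty$. In the same way $xs(\lambda x)\to x_+$ uniformly. Thus the given circuit is a $C^k_{\mathrm{loc}}$-limit of $\{a\}$-circuits with $S'$ gates, where $1\le S'\le\kappa(S+1)$.

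Place one gate in each of $S'$ hidden layers, and carry the inputs and all earlier gates along by the first approximation in \eqref{emul}. The resulting DNNs have width at most $n+S'$. This proves Lemma~\ref{l:circ}.
\end{proof}

\subsection{From weak to uniform approximation on finite sets}
\begin{lemma}\label{l:boost}
Let $\Gamma\ne\emptyset$ be finite, $M,\delta>0$, $\mathcal G\subseteq[-M,M]^\Gamma$, and $\psi\in\R^\Gamma$. Assume that for every $\lambda\in\R^\Gamma$ with $\sum_x|\lambda_x|=1$ there is $g\in\mathcal G$ with $\langle\lambda,\psi-g\rangle\le\delta$. Then some average of $N=\lceil2M^2\delta^{-2}\ln(4|\Gamma|)\rceil$ elements of $\mathcal G$ differs from $\psi$ by at most $3\delta$ at every point of $\Gamma$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:boost}]
By the separation theorem, the distance in the maximum norm from $\psi$ to the convex hull of $\mathcal G$ is at most $\delta$. Choose a finite convex combination $\bar g$ within distance $2\delta$, and draw $N$ independent elements of $\mathcal G$ according to its weights. By Hoeffding's inequality, their average differs from $\bar g$ by more than $\delta$ somewhere on $\Gamma$ with probability at most $2|\Gamma|\exp(-N\delta^2/(2M^2))\le\frac12$. This proves Lemma~\ref{l:boost}.
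\end{proof}

\subsection{From approximation on a grid to approximation with derivatives}
\begin{lemma}\label{l:glue}
Let $n,m,S\in\N$, $M\ge1$, $I=[0,1]^n$, and $w\in C^3(I)$ with $\|w\|_{C^3(I)}\le M$. For every multi-index $\alpha$ with $|\alpha|\le2$ let $c_\alpha$ be an $\cA_0$-circuit with at most $S$ gates such that $|c_\alpha-\partial^\alpha w|\le m^{-3}$ on $\{0,\frac1m,\dots,1\}^n$. Then there is $v\in\mathbf N_a(\kappa(nmS)^\kappa)$ with
\[
\|v-w\|_{C^2(I)}\le\kappa n^8M/m.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:glue}]
Lemma~\ref{l:circ} with $k=0$ provides $\tilde c_\alpha\in\mathbf N_a(\kappa(n+S)^3)$ with $|\tilde c_\alpha-\partial^\alpha w|\le2m^{-3}$ on the grid. The cubic spline
\[
H(y)=\frac16\sum_{k=0}^3(-1)^k\binom3k\Bigl(3y+\frac32-k\Bigr)_+^3
\]
is $C^2$ and nondecreasing. It equals $0$ for $y\le-\frac12$ and $1$ for $y\ge\frac12$. Hence $b(y)=H(y+\frac32)-H(y-\frac32)$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.

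Let $\rho=1/(4(n+1)m)$. For $j=0,\dots,n$ and $y\in\R$ let
\begin{gather*}
\Lambda_j=\Bigl\{\frac1m\Bigl(k+\frac{j+1/2}{n+1}\Bigr)\colon k=0,\dots,m-1\Bigr\},\\
\beta_j(y)=1-\sum_{p\in\Lambda_j}b\Bigl(\frac{y-p}\rho\Bigr),\qquad
q_j(y)=\frac1m\sum_{p\in\Lambda_j}H\Bigl(\frac{y-p}\rho\Bigr).
\end{gather*}
For $z\in\R^n$ let $\chi_j(z)=\prod_{i=1}^n\beta_j(z_i)$ and $\psi_j=\chi_j\prod_{l<j}(1-\chi_l)$, and let $q_j$ act componentwise.

The sets $\Lambda_j$ are disjoint, and the points of their union are at least $4\rho$ apart. So $0\le\beta_j\le1$, and for each $y$ there is at most one $j$ with $\beta_j(y)\ne1$. There are $n$ coordinates and $n+1$ indices. Thus for every $z$ some $\chi_j(z)$ equals $1$, and
\[
\sum_{j=0}^n\psi_j=1-\prod_{j=0}^n(1-\chi_j)=1.
\]
All factors take values in $[0,1]$, so the product rule gives
\begin{equation}\label{pou}
|\partial^\alpha\psi_j|\le\kappa(n^2m)^{|\alpha|}\qquad(|\alpha|\le2).
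\end{equation}
Now define
\[
v_0=\sum_{j=0}^n\psi_jT_j,\qquad T_j(z)=\sum_{|\alpha|\le2}\tilde c_\alpha(q_j(z))\frac{(z-q_j(z))^\alpha}{\alpha!}.
\]
This is an $\cA_2$-circuit with at most $\kappa(nmS)^\kappa$ gates.

Let $z\in I\cap\supp\psi_j$. Every coordinate of $z$ has distance at least $\rho$ from $\Lambda_j$. Therefore $q_j$ is constant near $z$, its value is a grid point, and $|q_j(z_i)-z_i|\le1/m$ for all $i$. Near $z$, the function $T_j$ is thus the second order Taylor polynomial of $w$ at this grid point, up to errors of at most $2m^{-3}$ in the coefficients. Taylor's formula gives
\[
|\partial^\alpha(T_j-w)(z)|\le\kappa n^3Mm^{|\alpha|-3}\qquad(|\alpha|\le2).
\]
This, \eqref{pou}, and Leibniz's rule applied to $v_0-w=\sum_j\psi_j(T_j-w)$ show that $\|v_0-w\|_{C^2(I)}\le\kappa n^8M/m$. An application of Lemma~\ref{l:circ} with $k=2$ to $v_0$ finishes the proof of Lemma~\ref{l:glue}.
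\end{proof}

\section{DNN approximations for PDEs}\label{s4}
In this section we drop the index $d$. The letter $C$ denotes constants which depend only on $c$ and $T$. We write $\sC$ for quantities of the form $C(dR)^C$ and $\sP$ for quantities of the form $C(dR/\epsilon)^C$.

\subsection{Quasilinear equations}
\begin{proof}[Proof of Theorem~\ref{t:transfer}]
\emph{Step 1: localization.} Let $\chi\colon\R^d\to[0,1]$ be a product of smooth one-dimensional cutoff functions with $\chi=1$ on $Q_{R+2}$, $\supp\chi\subseteq Q_{R+3}$, and $\|\chi\|_{C^2(\R^d)}\le\kappa$. Let $\pi$ be the nearest point projection onto $Q_{R+3}$. Put
\begin{gather*}
\bar u=\chi u,\qquad\bar\sigma(t,x)=\sigma(\pi x,u(t,\pi x)),\qquad A=\bar\sigma\bar\sigma^\top,\\
G=\langle\mu(x,u,\cZ[u]),\nabla u\rangle+f(x,u,\cZ[u]),\\
F=\chi G-\langle A\nabla\chi,\nabla u\rangle-\tfrac12u\tr(A\Hess\chi).
\end{gather*}
Testing the equation in (b) with $\chi\phi$ shows that $\bar u$ is a weak solution of \eqref{lin}. By (a), Theorem~\ref{t:reg} applies to $(\bar u,\bar\sigma,F)$ with $B=\sC$. Let $Z$ be the resulting vector field. In the interior of $Q_{R+2}$ we have $\bar u=u$, $\bar\sigma=\sigma(x,u)$, and $F=G$. Since $R$ is arbitrary, Theorem~\ref{t:reg}(i) proves (i), and $Z^d=Z$ in this interior.

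\emph{Step 2: a smooth function with small residual.} Let $0<r\le\min\{1,T/4\}$, $z=(t,x)\in[0,T-2r]\times Q_R$, and $S=\sigma(x,u(z))$. The kernel $k_r(z,\cdot)$ is supported in $[0,T-r]\times Q_{R+1}$. By (a) and \eqref{ker} we have, at $z$,
\[
|u_r-u|\le\sC r,\qquad\|\nabla u_r\|\le\sC,\qquad\|\Hess u_r\|\le\sC/r.
\]
Theorem~\ref{t:reg}(iii) gives
\begin{equation}\label{loc}
\bigl|\partial_tu_r+\tfrac12\tr(SS^\top\Hess u_r)+G_r\bigr|+\|S^\top\nabla u_r-Z\|+r\|S^\top\Hess u_r\|\le\sC\sqrt r.
\end{equation}
In particular, $|\partial_tu_r(z)|\le\sC r^{-1/2}$.

The matrix $\Theta=\sigma(x,u_r(z))-S$ satisfies $\|\Theta\|\le\sC r$. Hence $\|\cZ[u_r](z)-Z(z)\|\le\sC\sqrt r$. Moreover, replacing $S$ by $S+\Theta$ in the trace in \eqref{loc} changes that trace by at most
\[
2\|\Theta\|\,\|S^\top\Hess u_r\|+\|\Theta\|^2\|\Hess u_r\|\le\sC\sqrt r.
\]
Next, Theorem~\ref{t:reg}(ii) with $h=r$ shows that $(y,u(z'),\cZ[u](z'))$ is within $\sC\sqrt r$ of $\mathbf y=(x,u_r(z),\cZ[u_r](z))$ for almost all $z'=(s,y)\in\supp k_r(z,\cdot)$. All these points lie in a cube of side $\sC$. By (a), therefore,
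\[
|G_r(z)-\langle\mu(\mathbf y),\nabla u_r(z)\rangle-f(\mathbf y)|\le\sC\sqrt r.
\]
Altogether, $|\cE[u_r](z)|\le\sC\sqrt r$.

To reach the terminal time let $\theta=1-2r/T$ and $w(t,x)=u_r(\theta t,x)$ on $D_R$. The operator $\cE$ has no explicit time dependence, so
\[
\cE[w](t,x)=\cE[u_r](\theta t,x)-\frac{2r}T(\partial_tu_r)(\theta t,x).
\]
Since $\varrho((t,x),(\theta t,x))\le\sqrt{2r}$, we obtain $|\cE[w]|+|w-u|\le\sC\sqrt r$ on $D_R$. Theorem~\ref{t:reg}(ii) with $h=\sqrt r$ also gives $\|\cZ[w]-Z\|\le\sC r^{1/4}$ for $t\le T-\sqrt r$. We can thus fix $r\le\epsilon^2$ with $1/r\le\sP$ such that, on $D_R$,
\begin{equation}\label{wgood}
|\cE[w]|+|w-u|\le\epsilon/2,\qquad\|\cZ[w]-Z\|\le\epsilon/2\ \text{ for }t\le T-\epsilon.
\end{equation}

\emph{Step 3: circuits for the Taylor coefficients.} Let $n=d+1$, let $\iota\colon[0,1]^n\to D_R$ be the coordinatewise increasing affine bijection, and let $\tilde w=w\circ\iota$. By \eqref{moll} and \eqref{ker} there are $1\le M\le\sP$ and kernels $K_\alpha$ with $\|K_\alpha\|_{L^1}\le M$ such that, for $|\alpha|\le3$,
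\begin{equation}\label{rep}
(\partial^\alpha\tilde w)(\iota^{-1}(t,x))=\int_{[0,r^2]\times[0,r]^d}K_\alpha(s,y)\,u(\theta t+s,x+y)\,d(s,y).
\end{equation}
Let $1\le B\le\sC$ be a bound for $|u|$ on $D_{R+1}$. Then $\|\tilde w\|_{C^3([0,1]^n)}\le MB$.

Let $m\in\N$, $\delta=m^{-3}/3$, and $\Gamma=\{-R+2Rk/m\colon k=0,\dots,m\}^d$. Fix $|\alpha|\le2$ and $t=jT/m$ with $j\in\{0,\dots,m\}$. Let $\psi\in\R^\Gamma$ be the function of $x$ in \eqref{rep}. Let $\mathcal G$ consist of the restrictions to $\Gamma$ of the functions
\[
x\mapsto\pm M\cl_B(\phi(x+y)),\qquad y\in[0,r]^d,\quad\phi\in\mathbf N_{\mathfrak a}\bigl(c(d(R+1)M/\delta)^c\bigr).
\]
We check the assumption of Lemma~\ref{l:boost}. Let $\sum_x|\lambda_x|=1$. By \eqref{rep} and compactness there are $(s,y)\in[0,r^2]\times[0,r]^d$ and $\varsigma\in\{-1,1\}$ with
\[
\langle\lambda,\psi\rangle\le\varsigma M\sum_{x\in\Gamma}\lambda_xu(\theta t+s,x+y).
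\]
Apply (c) on $Q_{R+1}$, at time $\theta t+s$ and with accuracy $\delta/M$, to the measure with mass $|\lambda_x|$ at $x+y$. Let $\phi$ be the resulting DNN. Clipping at $B$ does not increase its error. Hence $g=\varsigma M\cl_B(\phi(\cdot+y))$ satisfies $\langle\lambda,\psi-g\rangle\le\delta$.

Since $\ln|\Gamma|=d\ln(m+1)$, Lemma~\ref{l:boost} yields an $\cA_0$-circuit $c_{\alpha,j}$ with at most $\sP m^C$ gates and $|c_{\alpha,j}-\psi|\le m^{-3}$ on $\Gamma$. Let $h_j$ be the piecewise linear hat functions of the time grid. The circuits $\sum_{j=0}^mh_j(t)c_{\alpha,j}(x)$, composed with $\iota$, satisfy the assumption of Lemma~\ref{l:glue} for $\tilde w$.

\emph{Step 4: conclusion.} Apply Lemma~\ref{l:glue} and absorb $\iota^{-1}$ into the first layer. This gives $v\in\mathbf N_a(\sP m^C)$ with $\|v-w\|_{C^2(D_R)}\le\sP/m$. We also have $\|w\|_{C^2(D_R)}\le\sP$. If $\|v-w\|_{C^2(D_R)}\le1$, then (a) and \eqref{res} show that, on $D_R$,
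\[
|\cE[v]-\cE[w]|+\|\cZ[v]-\cZ[w]\|+|v-w|\le\sP\|v-w\|_{C^2(D_R)}.
\]
None of the quantities $\sP$ depends on $m$. Hence some $m\le C(dR/\epsilon)^C$ makes $\|v-w\|_{C^2(D_R)}\le1$ and the right-hand side at most $\epsilon/2$. Together with \eqref{wgood} this finishes the proof of Theorem~\ref{t:transfer}.
\end{proof}

\subsection{Semilinear Kolmogorov equations}
We first collect the properties of the viscosity solution which are needed for (a) and (b).

\begin{lemma}\label{l:stab}
Let $(\mu,\sigma,g,f)$ and $(\tilde\mu,\tilde\sigma,\tilde g,\tilde f)$ be $c$-admissible, with solutions $u$ and $\tilde u$ as in Setting~\ref{s:pde}. Let $\varepsilon\in[0,1]$ and assume that
\[
\max\{\|\mu-\tilde\mu\|,\|\sigma-\tilde\sigma\|,|g-\tilde g|\}\le c\varepsilon V^c,\qquad|f(v)-\tilde f(v)|\le c\varepsilon(1+v^2)\quad(v\in\R).
\]
Then we have the following.
\begin{enumerate}[(i)]
\item For all $t,x,y$ we have $|u(t,x)|\le CV(x)^{c+1}$ and
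\[
|u(t,x)-\tilde u(t,y)|\le C(V(x)+V(y))^C(\|x-y\|+\varepsilon).
\]
\item For all $R\ge1$ the function $u$ is $C(dR)^C$-regular on $D_R$.
\item The function $u$ is a weak solution of $\cE[u]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{l:stab}]
Let $X$ and $\tilde X$ be the diffusions with coefficients $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$, started at time $0$ in $x$ and $y$ and driven by the same Brownian motion. The Burkholder--Davis--Gundy inequality, whose constants do not depend on $d$, and Gronwall's lemma give for $q\ge2$ and $s\le T$ that
\begin{equation}\label{sde}
\begin{gathered}
\Bigl\|\sup_{s\le T}V(X_s)\Bigr\|_q\le C_qV(x),\qquad\|X_s-x\|_q\le C_qV(x)\sqrt s,\\
\|X_s-\tilde X_s\|_2\le C(\|x-y\|+\varepsilon V(x)^c).
\end{gathered}
\end{equation}
Here $C_q$ depends only on $q,c,T$. By the Feynman--Kac formula \cite[Theorem~1.1]{BHJ} and the Markov property, $J_s=u(t+s,X_s)$ satisfies
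\begin{equation}\label{fk}
J_s=\E\Bigl[g(X_{T-t})+\int_s^{T-t}f(J_{s'})\,ds'\Bigm|\mathcal F_s\Bigr]\qquad(0\le s\le T-t).
\end{equation}
Since $|g|\le CV^{c+1}$, Gronwall's lemma gives $\|J_s\|_2\le CV(x)^{c+1}$. Subtracting the analogue of \eqref{fk} for $\tilde u$ and using Gronwall's lemma again, we get
\[
|u(t,x)-\tilde u(t,y)|\le e^{cT}\Bigl(\|g(X_{T-t})-\tilde g(\tilde X_{T-t})\|_1+T\sup_s\|(f-\tilde f)(J_s)\|_1\Bigr).
\]
This, \eqref{sde}, and the Cauchy--Schwarz inequality prove (i).

With equal data and $\varepsilon=0$, (i) is a Lipschitz bound in space. Combining it with $u(t,x)=\E[u(t+h,X_h)+\int_0^hf(J_s)\,ds]$ and \eqref{sde} gives $|u(t,x)-u(t+h,x)|\le CV(x)^C\sqrt h$. This proves (ii).

For (iii) convolve $\mu,\sigma,g,f$ with smooth probability densities supported in the balls of radius $1/k$ around $0$, obtained by rescaling fixed ones. The resulting data $(\mu_k,\sigma_k,g_k,f_k)$ satisfy the assumptions of the lemma with $\varepsilon=1/k$ and a larger constant which is independent of $k$. The derivatives of $\mu_k,\sigma_k,f_k$ of orders one to three are bounded, and those of $g_k$ grow polynomially. For such data the solution $u_k$ is of class $C^{1,2}$ and solves the PDE classically, without any ellipticity assumption \cite[Theorem~3.2]{PP}. So $u_k$ satisfies \eqref{weak} with $A_k=\sigma_k\sigma_k^\top$ and $F_k=\langle\mu_k,\nabla u_k\rangle+f_k(u_k)$.

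By (i) and (ii), $u_k\to u$ locally uniformly and the gradients $\nabla u_k$ are locally bounded uniformly in $k$. Hence $\nabla u_k\to\nabla u$ weakly-$*$ in $L^\infty_{\mathrm{loc}}$. Furthermore, $A_k\to\sigma\sigma^\top$ strongly in $W^{1,1}_{\mathrm{loc}}$, while $\mu_k\to\mu$ and $f_k\to f$ uniformly. We can therefore pass to the limit in \eqref{weak}. This proves Lemma~\ref{l:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:stab} gives assumptions (a) and (b) of Theorem~\ref{t:transfer}, with a larger constant. It remains to verify (c).

Let $\varepsilon\in(0,1)$. Let $f_\varepsilon$ interpolate $f$ linearly between the nodes $k\varepsilon$, $|k|\le\lceil\varepsilon^{-2}\rceil$, and extend it by constants. Then $f_\varepsilon$ is $c$-Lipschitz, $f_\varepsilon(0)=f(0)$, and $|f_\varepsilon(v)-f(v)|\le c\varepsilon(1+v^2)$. It is an $\cA_0$-circuit with at most $\kappa\varepsilon^{-2}$ gates. By Lemma~\ref{l:stab}(i), the solution $u_\varepsilon$ for the data $(\mu_\varepsilon,\sigma_\varepsilon,g_\varepsilon,f_\varepsilon)$ satisfies $|u_\varepsilon-u|\le C\varepsilon V^C$.

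Consider the MLP approximations for these data with basis $m$. They are given by $U_{-1}=U_0=0$ and
\begin{align*}
U_n(t,x)={}&\frac1{m^n}\sum_{i=1}^{m^n}g_\varepsilon(Y^{i,t,x}_T)\\
&+\sum_{l=0}^{n-1}\frac{T-t}{m^{n-l}}\sum_{i=1}^{m^{n-l}}\bigl(f_\varepsilon\circ U_l^{l,i}-\one_{\N}(l)f_\varepsilon\circ\tilde U_{l-1}^{l,i}\bigr)\bigl(\tau^{l,i},Y^{l,i,t,x}_{\tau^{l,i}}\bigr).
\end{align*}
Here the $Y$ are Euler--Maruyama approximations on the grid of step size $T/K$, the $\tau$ are uniformly distributed on $[t,T]$, and upper indices label independent copies.

We use \cite[Lemma~2.4]{NN} for the $L^2$-error (cf.\ also \cite[Proposition~4.1]{HJKN2}). In the notation of that lemma take $\mathfrak p=2$, $\beta=c+1$, $p=2\beta$, $\varphi(x)=(2d^{2c}+2\|x\|^2)^{p/2}$, $b=C$, and $c'=2p^2$ in place of $c$. Its assumptions follow from admissibility and $V\le\varphi^{1/p}\le2V$. Its conclusion is that for all $t,x$ and $m,n,K\in\N$
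\[
\|U_n(t,x)-u_\varepsilon(t,x)\|_2\le CV(x)^{c+2}\bigl(2^{n/2}e^{5c'Tn}e^{m/2}m^{-n/2}+K^{-1/2}\bigr).
\]
Choose $m=\lceil8e^{10c'T}\rceil$, $n=\lceil\log_2(1/\varepsilon)\rceil$, and $K=\lceil\varepsilon^{-2}\rceil$. Then
\begin{equation}\label{mlp}
\|U_n(t,x)-u(t,x)\|_2\le\sC\varepsilon\qquad\text{for }(t,x)\in D_R.
\end{equation}

Fix $t$ and a realization of the randomness. No time point or Brownian increment in the recursion depends on $x$. Each Euler step is a linear combination of its starting point, of $\mu_\varepsilon$, and of the columns of $\sigma_\varepsilon$. Hence $U_n(t,\cdot)$ is an $\cA_0$-circuit. Let $S\le C(d/\varepsilon)^C$ bound the number of gates needed for one Euler path together with one copy of $g_\varepsilon$ and two copies of $f_\varepsilon$. The maximal numbers $G_n$ of gates satisfy $G_{-1}=G_0=0$ and
\[
G_n\le m^nS+\sum_{l=0}^{n-1}m^{n-l}(S+G_l+G_{l-1}).
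\]
Since $1+3\sum_{l<n}5^l\le5^n$, induction gives $G_n\le S(5m)^n\le C(d/\varepsilon)^C$.

Now let $\nu$ be a finitely supported probability measure on $Q_R$. By \eqref{mlp}, some realization satisfies $\int|U_n(t,\cdot)-u(t,\cdot)|\,d\nu\le\sC\varepsilon$. Lemma~\ref{l:circ} with $k=0$ replaces it by an element of $\mathbf N_a(C(d/\varepsilon)^C)$ with an additional error of at most $\varepsilon$. After dividing $\varepsilon$ by $\sC+1$, we have verified (c) with the activation $a$ in the role of $\mathfrak a$. Theorem~\ref{t:transfer} now finishes the proof of Theorem~\ref{t:main}.
\end{proof}

\section{Empirical residual minimization}\label{s5}
We use two known results.

First, $\tanh$ and softplus are Pfaffian functions. By the theorem of Karpinski and Macintyre \cite{KM}, the family of the sets $\{\phi>0\}$, where $\phi$ ranges over the $\{a\}$-circuits with $n$ inputs and $S$ gates, has VC dimension at most $\kappa(n+S)^\kappa$.

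Second, for a bounded set $\mathcal V\subseteq\R^N$ let $\mathfrak R(\mathcal V)=\frac1N\E[\sup_{y\in\mathcal V}\sum_i\varsigma_iy_i]$, with independent uniform signs $\varsigma_i$. This quantity is subadditive under sums of sets and unchanged by taking closures. It grows by at most the factor $L$ if an $L$-Lipschitz map is applied to each coordinate; the maps may differ. For the indicator vectors of a family of VC dimension $D$ it is at most $(2D\ln(N+1)/N)^{1/2}$. For a class of losses with values in $[0,M]$, with probability at least $1-\delta$ every expected loss exceeds its empirical mean by at most $2\E[\mathfrak R]+M(2\ln(2/\delta)/N)^{1/2}$, where $\mathfrak R$ refers to the set of loss vectors. See \cite[Chapters~6 and~26]{SB}.

\begin{proof}[Proof of Theorem~\ref{t:erm}]
We drop the index $d$. Constants $C$ may now also depend on $\mathfrak p$, and $\sP$ denotes quantities of the form $C(d/\epsilon)^C$. Let $\varepsilon=\epsilon/(6e^{cT}(1+T))$.

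\emph{Step 1: choice of $R$ and $P$.} Let $\eta_0$ be the constant of Theorem~\ref{t:main}, and for an integer $R\ge2$ let $P=\lceil\eta_0(dR/\varepsilon)^{\eta_0}\rceil$. Then there is $v^*\in\cH$ with
\begin{equation}\label{vstar}
|\cE[v^*]|+|v^*-u|\le\varepsilon\qquad\text{on }D_R.
\end{equation}
Let $\lfloor s\rfloor$ be the largest point of the time grid not exceeding $s$. As in \eqref{sde}, we have for $q\ge2$, uniformly in $K$,
\[
\Bigl\|\sup_{s\le T}V(Y_s)\Bigr\|_q\le C_qd^c,\qquad\|Y_s-Y_{\lfloor s\rfloor}\|_q\le C_qd^cK^{-1/2}.
\]
Let $\zeta$ be the minimum of $T$ and the exit time of $Y$ from $(-R,R)^d$. Markov's inequality with $q=\mathfrak p(\eta_0+1)$ gives $P\cdot\P(\zeta<T)^{1/\mathfrak p}\le\sP/R$, where $\sP$ depends neither on $R$ nor on $K$. Fix $R\le C(d/\epsilon)^C$ such that this is at most $\varepsilon$.

\emph{Step 2: stability.} Let $v\in\cH$, $L(v)=\E[\ell(v)]$, and $e_t=(v-v^*)(t\wedge\zeta,Y_{t\wedge\zeta})$. By It\^o's formula,
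\[
e_t=\E\Bigl[e_T-\int_t^T\one_{\{s<\zeta\}}b_s\,ds\Bigm|\mathcal F_t\Bigr],
\]
where
\[
b_s=\bigl(\cE[v]-\cE[v^*]-f(v)+f(v^*)\bigr)(s,Y_s)+b_s'.
\]
The term $b'_s$ arises because the scheme evaluates $\mu$ and $\sigma$ at $Y_{\lfloor s\rfloor}$. The $C^2$-bound in $\cH$ gives $|b'_s|\le\sP\|Y_s-Y_{\lfloor s\rfloor}\|$ for $s<\zeta$. Fix $K\le C(d/\epsilon)^C$ such that $\|\one_{\{s<\zeta\}}b'_s\|_{\mathfrak p}\le\varepsilon$ for all $s$ and all $v\in\cH$.

Distinguishing the events $\{\zeta=T\}$ and $\{\zeta<T\}$, we obtain from Step 1 that $\|e_T\|_{\mathfrak p}\le L(v)^{1/\mathfrak p}+3\varepsilon$. Jensen's inequality and \eqref{vstar} then yield
\[
\|e_t\|_{\mathfrak p}\le(1+T)\bigl(L(v)^{1/\mathfrak p}+3\varepsilon\bigr)+c\int_t^T\|e_s\|_{\mathfrak p}\,ds.
\]
Gronwall's lemma and \eqref{vstar} show for all $v\in\cH$ that
\begin{equation}\label{apost}
\|v(0,\cdot)-u(0,\cdot)\|_{L^{\mathfrak p}([0,1]^d)}\le e^{cT}(1+T)\bigl(L(v)^{1/\mathfrak p}+4\varepsilon\bigr).
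\end{equation}

\emph{Step 3: generalization.} Fix $z_1,\dots,z_N\in\R^{d+1}$ and a multi-index $\alpha$ with $|\alpha|\le2$. For $v\in\cH$ the derivative $\partial^\alpha v$ is a pointwise limit of difference quotients, and these are $\{a\}$-circuits with at most $4P$ gates. Since $\cl_P(y)=-P+\int_{-P}^P\one_{\{y>s\}}\,ds$, the two results recalled above give
\begin{equation}\label{rad}
\mathfrak R\bigl(\{(\cl_P(\partial^\alpha v(z_i)))_{i\le N}\colon v\in\cH\}\bigr)\le\sP\sqrt{\ln(N+1)/N}.
\end{equation}
On $D_R$ the clipping has no effect, and points outside $D_R$ do not contribute to the loss. At a point of $D_R$ the residual $\cE[v]$ is a sum of at most $(d+2)^2$ terms, each of which is a $\sP$-Lipschitz function of a single $\partial^\alpha v$. The terminal mismatch $v-g$ is one such term. Both are bounded by $\sP$, so $|\cdot|^{\mathfrak p}$ is $\sP$-Lipschitz on their ranges. Hence a bound of the form \eqref{rad} also holds for the loss vectors.

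The class $\cH$ is separable in $C^2(D_R)$, so all suprema are measurable. With probability at least $1-\delta$ we obtain
\[
\sup_{v\in\cH}\bigl(L(v)-\widehat L_N(v)\bigr)\le\sP\sqrt{\frac{\ln(N+1)+\ln(2/\delta)}N}.
\]
Some $N\le C(d/\epsilon)^C\ln(2/\delta)$ makes the right-hand side at most $\varepsilon^{\mathfrak p}$.

By \eqref{vstar} we always have $\widehat L_N(v^*)\le2\varepsilon^{\mathfrak p}$. On the event above, every $v\in\cH$ with $\widehat L_N(v)\le\inf_{\cH}\widehat L_N+\varepsilon^{\mathfrak p}$ thus satisfies $L(v)\le4\varepsilon^{\mathfrak p}\le(2\varepsilon)^{\mathfrak p}$. By \eqref{apost} its error is at most $6e^{cT}(1+T)\varepsilon=\epsilon$. Choosing $\eta$ sufficiently large finishes the proof of Theorem~\ref{t:erm}.
\end{proof}

\end{document}
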